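\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Op}{\mathrm{Op}_h}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}
\title{Sharp signal detection for non-elliptic inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact asymptotics of the minimax testing error on Sobolev balls for operators whose symbol has simple zeros on a cone of frequencies. Such an operator gains one degree of ill-posedness and loses one effective dimension. The sharp constant is an integral of Sturm--Liouville eigenvalues over the bicharacteristic curves. We apply the result to convolution kernels with zeros and to the nonlinear Darcy problem.
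\end{abstract}

\section{Introduction}

We consider the Gaussian inverse model
\begin{equation}\label{model}
Y=Kf+\epsilon\,\mathbb W ,
\end{equation}
where $K:\mathcal H\to\mathcal K$ is a known bounded injective operator between real Hilbert spaces, $\mathbb W$ is a white noise on $\mathcal K$, and $\epsilon\to0$. Given a smoothness class $\Theta$, we want to test
\begin{equation}\label{test}
H_0: f=0\quad\mbox{against}\quad H_1: f\in\Theta(r)=\{f\in\Theta:\ \|f\|\ge r\}.
\end{equation}
A complete answer consists of the order of the smallest detectable $r$ and the limit of the minimax error at this order.

For $K$ equal to the identity, the theory is due to Ingster \cite{Ing} and Ermakov \cite{Erm90}; see also \cite{Baraud,IS}. For inverse problems, rates were obtained in \cite{LLM} and sharp asymptotics in \cite{ISSR,ISS}. Later work allows noisy singular values \cite{Kroll,SJ}. Marteau and Math\'e \cite{MM} avoid computing the singular value decomposition (S.V.D.), but they measure smoothness through $K^*K$. Our starting point is the multidimensional study of Ingster, Laurent and Marteau \cite{ILM}. They found that on tensor product spaces the worst coordinate direction determines the rate, while the other directions contribute values of the Riemann zeta function to the constant.

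In all these works on inverse problems, $\Theta$ is diagonal in the singular basis of $K$. This is rarely true of an ordinary Sobolev ball. If $K$ is elliptic, norm equivalences still give the rate. But many operators in dimension $d\ge2$ are not elliptic, in particular those arising from a single interior measurement \cite{KS}. Their symbol vanishes on a cone of worst directions, and this cone may turn from point to point. The Sobolev scale is then not equivalent to the scale generated by $K^*K$, and the results above give neither the rate nor the constant.

We solve this problem for a real symbol with simple zeros, under a stability condition and an escape condition on its Hamiltonian flow. If $K$ has order $-t$ and the smoothness is $s$, the separation rate is
$$ \epsilon^{4s/(4s+4t+d+3)},\qquad\mbox{instead of}\qquad \epsilon^{4s/(4s+4t+d)} $$
in the elliptic case. We also find the whole limiting error curve. Its constant is not a local functional of the principal symbol: it depends on the flow and on the subprincipal symbol. When the flow is straight, a zeta value appears, as in \cite{ILM}. Finally, we obtain the exact detection boundary in the nonlinear Darcy problem. To our knowledge, sharp testing asymptotics were not known for these non-elliptic problems.

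Section \ref{s:method} extends the extremal problem of \cite{ILM} to arbitrary operators and ellipsoids, and states the main theorem. Section \ref{s:rates} gives the rates and constants in examples. Section \ref{s:proofs} contains the proofs.

\section{A methodology for testing without the S.V.D.}\label{s:method}

\subsection{Non-elliptic inverse problems}

Two examples motivate our assumptions.

\medskip\noindent\textbf{The dipole kernel.} In quantitative susceptibility mapping, a magnetic susceptibility $f$ on $\R^3$ is observed through the Fourier multiplier
\begin{equation}\label{dipole}
b(\xi)=\frac13-\frac{\xi_3^2}{|\xi|^2}.
\end{equation}
The zeros of $b$ cause streaks in reconstructions \cite{Choi}. These are explained by propagation of singularities in \cite{PUW}.

\medskip\noindent\textbf{Darcy's problem.} One observes the solution $U_a$ of
\begin{equation}\label{darcy}
\nabla\cdot(a\nabla U_a)=S\ \mbox{ in }\mathcal O,\qquad U_a=0\ \mbox{ on }\partial\mathcal O,
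\end{equation}
and asks whether the conductivity $a$ equals a given $a_0$. The linearization at $a_0$ has principal symbol $i\,\xi\cdot\nabla U_{a_0}(x)/(a_0(x)|\xi|^2)$. It vanishes at the frequencies orthogonal to the flow. The transport structure of this problem goes back to \cite{Richter}. For estimation we refer to \cite{NGW,NP,LCH}, and to the work of Rei\ss\ and Wang on the $L^2$ rate described in \cite{LCH}.

\subsection{Minimax errors and the extremal problem}

Let $\V$ be a Hilbert space compactly embedded in $\mathcal H$, and let $\Theta$ be its unit ball. For $\alpha\in(0,1)$, the minimax type II error is
$$ \beta_\epsilon(r)=\inf_{\psi:\ \mathbb E_0\psi\le\alpha}\ \sup_{f\in\Theta(r)}\mathbb E_f(1-\psi). $$
We write $\Phi$ for the standard Gaussian distribution function and $H^{(\alpha)}=\Phi^{-1}(1-\alpha)$. The notation $x\sim y$ means $x/y\to1$.

The three forms $\|f\|^2$, $\|f\|_\V^2$ and $\|Kf\|^2$ cannot be diagonalized together. We therefore combine the first two. For $A>0$, put
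$$ Q_A(f)=\|f\|^2-A\|f\|_\V^2 . $$
The quotient $Q_A(f)/\|Kf\|^2$ has finitely many positive eigenvalues $w_1(A)\ge w_2(A)\ge\dots$. The eigenvectors $f_l$ can be chosen so that the $e_l=Kf_l$ are orthonormal (Section \ref{s:p1}). Define
$$ J_0=\sum_l w_l^2,\qquad J_1=\sum_l w_l\|f_l\|^2,\qquad J_2=A\sum_l w_l\|f_l\|_\V^2, $$
so that $J_0=J_1-J_2$. In the diagonal case these are the sums used in \cite{ISS,ILM}. In general the vectors $e_l$ change with $A$. Let $\Psi_A$ be the test which rejects when
$$ T_A=\frac1{\sqrt{2J_0}}\sum_l w_l\left(\epsilon^{-2}\langle Y,e_l\rangle^2-1\right) $$
exceeds its $(1-\alpha)$-quantile under $H_0$.

\begin{theo}\label{t1}
\begin{enumerate}
\item Let $A=A_\epsilon$ satisfy $w_1(A/2)^2=o(\min(J_0,J_2))$, and put $\rho^2=AJ_1/J_2$. If $(\rho^2-A)/(\epsilon^2\sqrt{2J_0})\to u\in(0,\infty)$, then for every $\delta\in(0,1)$
$$ \limsup\beta_\epsilon(\rho)\le\Phi(H^{(\alpha)}-u)\le\liminf\beta_\epsilon((1-\delta)\rho). $$
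\item Suppose that, for some positive $c,n,s$,
\begin{equation}\label{power}
J_0(A)\sim cA^{-n/(2s)}\quad\mbox{and}\quad w_1(A)^2=o(J_0(A))\qquad\mbox{as }A\to0 .
\end{equation}
Then, for every $r_\epsilon\to0$,
\begin{equation}\label{sharp}
\begin{split}
&\beta_\epsilon(r_\epsilon)=\Phi(H^{(\alpha)}-u_\epsilon)+o(1),\\
&u_\epsilon^2=\frac{8s^2}{c\,(n+4s)^2}\Big(\frac n{n+4s}\Big)^{n/(2s)}\,\frac{r_\epsilon^{4+n/s}}{\epsilon^4}.
\end{split}
\end{equation}
In particular, the separation rate is $\epsilon^{4s/(4s+n)}$. If $u_\epsilon\asymp1$, the test $\Psi_A$ with $A=nr_\epsilon^2/(n+4s)$ is asymptotically minimax.
\end{enumerate}
\end{theo}

The probabilistic part of this theorem follows the scheme of Ermakov and Ingster. A non-diagonal case, that of heteroscedastic white noise, was treated in \cite{Erm06}. Quadratic statistics for general matrices are designed by convex programming in \cite{JN}. The main difficulty is to establish (\ref{power}).

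\subsection{Main result}

From now on $d\ge2$, $s>0$, and $\Omega\subset\R^d$ is a bounded open set with smooth boundary. We take $\mathcal H=L^2(\Omega)$ and
$$ \V=\{f\in H^s(\R^d):\ \mathrm{supp}\,f\subset\bar\Omega\},\qquad \|f\|_\V=\|\,|D|^sf\|,\qquad D=-i\nabla . $$
Norms and operators are extended to complex functions in the usual way.

\medskip\noindent\textbf{(H1) Symbol.} \textit{There is a classical pseudodifferential operator $B$ on $\R^d$ of order $-t\le0$, with symbol estimates uniform in $x$, such that}
$$ \|Bf\|\le\|Kf\|\le\|Bf\|+C\|f\|_{H^{-t-2}},\qquad f\in\V+i\V. $$
\textit{Its Weyl symbol is $b+b_1+\dots$, where $b$ is real and homogeneous of degree $-t$ in $\xi$, and $b_1$ is homogeneous of degree $-t-1$. We put $q=\mathrm{Im}\,b_1$.}

\medskip
Fix a bounded open set $\Omega'\supset\bar\Omega$, and let
$$ X=\Omega'\times(\R^d\setminus\{0\}),\qquad \Sigma=\{(x,\xi)\in X:\ b(x,\xi)=0\}. $$
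The \emph{bicharacteristics} are the maximal integral curves $\gamma(\tau)=(x(\tau),\xi(\tau))$ in $\Sigma$ of the field $H_b=\partial_\xi b\cdot\partial_x-\partial_xb\cdot\partial_\xi$.

\medskip\noindent\textbf{(H2) Escape.} \textit{Every bicharacteristic eventually stays outside any given compact subset of $\Sigma$, in both time directions. The set $\Sigma$ has a point above $\Omega$, and $\partial_\xi b\ne0$ at its points above $\partial\Omega$.}

\medskip
A curve may escape through $|\xi|\to0$ or $|\xi|\to\infty$, so trapping in the variable $x$ is allowed. This is needed for Darcy's problem.

\medskip\noindent\textbf{(S$_m$) Stability.} \textit{For all $f\in\V$, $\ \|f\|\le C\|Kf\|^{s/(s+m)}\|f\|_\V^{m/(s+m)}$.}

\medskip
By (H2), $H_b$ has no zero and no closed orbit on $\Sigma$. The measure $d\mu=\delta(b)\,dx\,d\xi$ is invariant under the flow. It induces a measure $\nu$ on the set of bicharacteristics, through
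\begin{equation}\label{nu}
\int_\Sigma F\,d\mu=\int\Big(\int F(\gamma(\tau))\,d\tau\Big)d\nu(\gamma).
\end{equation}
For each $\gamma$, let $\lambda_1(\gamma)\ge\lambda_2(\gamma)\ge\dots$ be the positive max-min values of
\begin{equation}\label{SL}
\frac{\int(1-|\xi(\tau)|^{2s})\,|v(\tau)|^2\,d\tau}{\int|v'(\tau)-q(\gamma(\tau))v(\tau)|^2\,d\tau},\qquad v\in C_c^\infty(\{\tau:\ x(\tau)\in\Omega\}).
\end{equation}
They are the positive eigenvalues of a Sturm--Liouville problem whose weight may change sign.

\begin{theo}\label{t2}
Assume (H1), (H2) and (S$_{t+1}$). Then (\ref{power}) and the sharp asymptotics (\ref{sharp}) hold with
\begin{equation}\label{const}
n=4t+d+3,\qquad c=\frac1{(2\pi)^{d-1}}\int\sum_l\lambda_l(\gamma)^2\,d\nu(\gamma)\in(0,\infty).
\end{equation}
\end{theo}

Note that $n=4(t+1)+(d-1)$. The least favourable signals oscillate quickly across the bicharacteristics and vary slowly along them. The stability estimate alone would only give an upper bound with $4(t+1)+d$ in place of $n$. Since $q$ enters (\ref{SL}), a lower order perturbation of $K$ can change the constant.

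The theorem does not cover multiple zeros or severely ill-posed operators, and the test uses the value of $s$.

\section{Separation rates}\label{s:rates}

The rates obtained in this section are collected in Table \ref{tab}. In each case we also give the constant $c$ of (\ref{sharp}). We write
$$ I_{n,s}=\int_0^1(1-y^{2s})^2y^{n-1}dy=\frac{8s^2}{n(n+2s)(n+4s)} . $$

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
\textbf{Operator} & $n$ & \textbf{Separation rate}\\ \hline
Elliptic, order $-t$ & $4t+d$ & $\epsilon^{4s/(4s+4t+d)}$\\
Simple zeros, order $-t$ & $4t+d+3$ & $\epsilon^{4s/(4s+4t+d+3)}$\\
Dipole kernel & $6$ & $\epsilon^{2s/(2s+3)}$\\
Darcy's problem & $d+7$ & $\epsilon^{4s/(4s+d+7)}$\\ \hline
\end{tabular}
\end{center}
\caption{\textit{Separation rates on Sobolev balls of smoothness $s$.}}\label{tab}
\end{table}

\subsection{Elliptic operators}

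We first record the simpler elliptic case, for comparison.

\begin{prop}\label{p1}
Assume (H1) and (S$_t$), and that $b$ does not vanish above $\bar\Omega$. Then (\ref{sharp}) holds with $n=4t+d$ and
$$ c=\frac{I_{n,s}}{(2\pi)^d}\int_\Omega\int_{|\xi|=1}b(x,\xi)^{-4}\,d\xi\,dx . $$
\end{prop}

The proof is in Section \ref{s:pe}. The Radon transform with values in $L^2(\mathbb S^{d-1}\times\R)$ is covered, with $b^2=2(2\pi)^{d-1}|\xi|^{1-d}$ and $n=3d-2$.

\subsection{Convolution kernels with zeros}

Let $K$ be the convolution with a real kernel, observed on $\R^d$. Suppose that its multiplier is locally square integrable and has modulus $|b(\xi)|$ for $|\xi|\ge1$. Here $b$ is real, smooth away from $0$ and homogeneous of degree $-t\le0$. Put $\mathcal C=\{|\xi|=1,\ b(\xi)=0\}$. Let $\ell(x,\xi)$ be the length of the maximal segment in $\Omega$ through $x$ with direction $\nabla b(\xi)$.

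\begin{prop}\label{p2}
If $\mathcal C\neq\emptyset$ and $\nabla b\ne0$ on $\mathcal C$, then (\ref{sharp}) holds with $n=4t+d+3$ and
$$ c=\frac{I_{n,s}}{(2\pi)^{d-1}}\ \frac{\zeta(4)}{\pi^4}\int_{\mathcal C}\int_\Omega\frac{\ell(x,\xi)^3}{|\nabla b(\xi)|^4}\,dx\,d\xi , $$
where $d\xi$ is the $(d-2)$-dimensional Hausdorff measure.
\end{prop}

The proof is in Section \ref{s:pc}. The constant depends on the shape of $\Omega$, whereas for an elliptic convolution only its volume matters. For the kernel (\ref{dipole}), $\mathcal C$ has length $4\pi\sqrt{2/3}$ and $|\nabla b|^2=8/9$ on $\mathcal C$. If $\Omega$ is the unit ball, then $\int_\Omega\ell^3dx=16\pi/3$, so that
$$ c=\frac{\sqrt6\,s^2}{120\,(s+3)(2s+3)} . $$

\subsection{A nonlinear problem}

In (\ref{darcy}), let $\mathcal O\supset\bar\Omega$ be a smooth bounded domain. Let $S,a_0\in C^\infty(\bar{\mathcal O})$ satisfy $S>0$ and $a_0>a_{\min}>0$ on $\bar{\mathcal O}$, and write $U=U_{a_0}$. We observe $Y=U_{a_0+f}+\epsilon\mathbb W$ in $L^2(\mathcal O)$. We test $f=0$ against $\{f\in\Theta(r):a_0+f\ge a_{\min}\}$.

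\begin{prop}\label{p3}
Let $s\ge d+1$ be an integer. Assume that the critical points of $U$ in $\bar\Omega$ are non-degenerate and do not lie on $\partial\Omega$. Then the minimax error in this nonlinear model satisfies (\ref{sharp}) with $n=d+7$. The constant $c$ is given by (\ref{const}), where the curves $\gamma$ solve
\begin{equation}\label{flow}
\dot x=\nabla U(x),\qquad \dot\xi=-\nabla^2U(x)\,\xi,\qquad \xi\cdot\nabla U(x)=0,
\end{equation}
the measure $\nu$ is induced by $\delta(\xi\cdot\nabla U)\,dx\,d\xi$, and the quotient (\ref{SL}) is replaced by
\begin{equation}\label{SLD}
\frac{\int(1-|\xi|^{2s})\,|y|^2\,d\tau}{\int a_0(x)^{-2}|\xi|^{-4}\,|y'+\frac12\Delta U(x)\,y|^2\,d\tau}.
\end{equation}
\end{prop}

The proof is in Section \ref{s:pd}. The restriction $s\ge d+1$ serves only to control the nonlinear remainder.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem \ref{t1}}\label{s:p1}

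\textit{The eigenvectors.} Given $e_1,\dots,e_{l-1}$, maximize $Q_A(f)/\|Kf\|^2$ subject to $Kf\perp e_1,\dots,e_{l-1}$. Suppose that the supremum $w_l$ is positive. A maximizing sequence of unit vectors of $\V$ has a subsequence which converges weakly in $\V$ and strongly in $\mathcal H$. The limit satisfies $\|f\|^2\ge A$, hence $Kf\ne0$, and it is a maximizer. Normalize it to get $f_l$. The Euler equation, together with those of the earlier steps, gives
$$ Q_A(f_l,f)=w_l\langle e_l,Kf\rangle\qquad\mbox{for all }f\in\V . $$
The form $Q_A$ is positive on the span of the $f_l$, so the procedure stops, by compactness. Then $Q_A\le0$ on $\{f:Kf\perp e_l\mbox{ for all }l\}$. Consequently
\begin{equation}\label{cert}
Q_A(f)\le\sum_lw_l\langle Kf,e_l\rangle^2\qquad\mbox{for all }f\in\V .
\end{equation}
Moreover, for $w>0$, $\#\{l:w_l>w\}$ is the largest dimension of a subspace on which $Q_A(f)>w\|Kf\|^2$. This number is unchanged by complexification. Here and below, strict inequalities on a subspace refer to its nonzero elements.

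\medskip\noindent\textit{Upper bound.} Under $\mathbb P_f$ we have $T_A=T^0+m_f+L$. The term $T^0$ has the null law of $T_A$, and
$$ m_f=\frac{\sum_lw_l\langle Kf,e_l\rangle^2}{\epsilon^2\sqrt{2J_0}},\qquad \mathbb EL=0,\qquad \mathrm{Var}\,L\le\frac{4w_1m_f}{\sqrt{2J_0}} . $$
Since $w_1(A)\le w_1(A/2)$, we have $w_1^2=o(J_0)$. Thus $T^0$ is asymptotically standard Gaussian, and $L=o_P(1+m_f)$ uniformly in $f$. By (\ref{cert}),
\begin{equation}\label{mean}
m_f\ge\frac{r^2-A}{\epsilon^2\sqrt{2J_0}}\qquad\mbox{for all }f\in\Theta(r).
\end{equation}
Taking $r=\rho$ gives the upper bound in part 1.

\medskip\noindent\textit{Lower bound.} Draw $f=z\sum_l\eta_l\sqrt{w_l}f_l$, with independent fair signs $\eta_l$ and $z^2=(1-\delta)\rho^2/J_1$. Then $\mathbb E\|f\|^2=(1-\delta)\rho^2$ and $\mathbb E\|f\|_\V^2=1-\delta$. On the span of the $f_l$ we have $Q_A\ge0$, hence
$$ A\|f\|_\V^2\le\|f\|^2\le2Q_{A/2}(f)\le2w_1(A/2)\|Kf\|^2 . $$
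A nonnegative quadratic form in the signs, with matrix $\Gamma$, has variance at most $2\|\Gamma\|\,\tr\Gamma$. For both $\|f\|^2$ and $\|f\|_\V^2$, the ratio of the variance to the squared mean is therefore at most $4w_1(A/2)^2/J_2\to0$. So $f\in\Theta((1-\delta)\rho)$ with probability tending to one.

In the coordinates $\langle Y,e_l\rangle/\epsilon$, this prior has independent means $\pm z_l$, with $z_l^2=z^2w_l/\epsilon^2$. Since $\rho^2-A=\rho^2J_0/J_1$, we get $\frac12\sum z_l^4\to u_\delta^2$, where $u_\delta=(1-\delta)u$. Also $\max z_l\to0$. Expand the log-likelihood ratio
$$ \sum_l\left(\log\cosh(z_l\langle Y,e_l\rangle/\epsilon)-z_l^2/2\right) $$
as in \cite{IS,ISS}. Under $H_0$ it converges in law to $\mathcal N(-u_\delta^2/2,u_\delta^2)$. The Neyman--Pearson lemma gives the lower bound $\Phi(H^{(\alpha)}-u_\delta)\ge\Phi(H^{(\alpha)}-u)$.

\medskip\noindent\textit{Part 2.} Let $x>0$. Apply (\ref{cert}), with $xA$ in place of $A$, to each $f_l$. Multiply by $w_l$ and sum. The Cauchy--Schwarz and Bessel inequalities give
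$$ J_0+(1-x)J_2=J_1-xJ_2\le\sqrt{J_0(xA)J_0(A)} . $$
By (\ref{power}), $(1-x)J_2/J_0\le x^{-n/(4s)}-1+o(1)$. Letting $x\to1$ from both sides, we find $J_2/J_0\to n/(4s)$. Hence $\rho^2\sim A(n+4s)/n$, and the condition on $w_1$ in part 1 holds.

Suppose that $u_\epsilon\to u\in(0,\infty)$. The upper bound follows from (\ref{mean}) with $A=nr_\epsilon^2/(n+4s)$. For the lower bound, multiply this $A$ by $1+3\delta$, with $\delta$ small. Then $(1-\delta)\rho\ge r_\epsilon$ eventually. Apply part 1 and let $\delta\to0$. The limits $u=0$ and $u=\infty$ follow by monotonicity in $r$, and the general case by passing to subsequences.\hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}\label{s:p2}

Put $m=t+1$. We shall prove a Weyl law for the numbers $h^{2m}w_l(h^{2s})$ as $h\to0$.

First we check that $\nu$ exists. Exhaust $\Sigma$ by relatively compact open sets. On each curve, let $\varpi$ be the indicator of the first of these sets that the curve meets, divided by the time spent there. This time is finite by (H2). Then $\int\varpi(\gamma(\tau))d\tau=1$ for all $\gamma$. By invariance of $\mu$, the image of $\varpi\,d\mu$ satisfies (\ref{nu}).

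We write $\Op$ for the semiclassical Weyl quantization. An operator $\A$ is \emph{localized} in an open set $G\subset\R^{2d}$ if its symbol is bounded in $C_c^\infty(G)$, up to a Schwartz symbol of size $O(h^\infty)$. Its trace norm is then $O(h^{-d})$, and we denote its principal symbol by $\sigma(\A)$. A family of spaces $\F_h$ is \emph{localized} in $G$ if, for one such $\A$, each $g\in\F_h$ has the form $g=\A f$ with $\|f\|\le C\|g\|$.

We use the symbolic calculus, the sharp G\aa rding inequality and Egorov's theorem from \cite{Zw}. We also use the normal form theorem \cite[Chapter 12]{Zw}. It states that, near a point where a real principal symbol vanishes and its differential does not, the operator is microlocally conjugate to $hD_{x_1}$, modulo $O(h^\infty)$. The conjugating operator is a Fourier integral operator which quantizes a local symplectomorphism.

Given a cut-off $0\le\chi\in C_c^\infty(X)$, let $X_\chi$ be the interior of $\{\chi=1\}$. Put
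$$ p=\chi b,\qquad P=h^{-1}\Op(p+h\chi\,\mathrm{Re}\,b_1). $$
The operator $P$ is self-adjoint. On $\Sigma\cap\{\chi>0\}$, the Hamiltonian flow $\phi_\tau$ of $p$ is a time change of that of $b$.

The first lemma is a local version of the trace formulas of \cite{DG,PR}.

\begin{lemma}\label{l1}
Let $\A$ be localized in $X_\chi$, and let $F$ be continuous with $|F(y)|\le C(1+y^2)^{-1}$. Then
$$ (2\pi h)^{d-1}\tr(\A F(P))=\frac1{2\pi}\int_\R F\,dy\int_\Sigma\sigma(\A)\,d\mu+o(1). $$
In particular, $\|\A(P+i)^{-1}\|_{HS}^2=O(h^{1-d})$.
\end{lemma}

\noindent\textsc{Proof.} We use a partition of unity. If $\A$ is localized in $\{p\neq0\}$, then $\A=h^2\A'P^2+O(h^\infty)$ with $\A'$ localized. The trace is then $O(h^{2-d})$.

Now let $\A$ be localized near a point of $\Sigma$. The normal form and Duhamel's formula give, for $|\tau|\le\tau_0$,
\begin{equation}\label{wave}
\tr(\A e^{i\tau P})=(2\pi h)^{-d}\iint\tilde\sigma(x,\xi)\,e^{i\tau\xi_1/h}\,dx\,d\xi+O(h^\infty).
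\end{equation}
Here $\tilde\sigma$ is bounded in $C_c^\infty$, and equals $\sigma(\A)+O(h)$ in symplectic coordinates in which $p=\xi_1$.

Apply (\ref{wave}) to $\A_1^*\A_1$, where $\A_1$ is microlocally the identity near the support of $\A$. Take a Schwartz function which majorizes $\mathbf 1_{[0,1]}$ and has spectrum in $(-\tau_0,\tau_0)$. Fourier inversion for its translates gives $\|\A_1\mathbf 1_{[j,j+1]}(P)\|_{HS}^2\le Ch^{1-d}$, uniformly in $j\in\mathbb Z$. Since $\A=\A_1^*\A\A_1+O(h^\infty)$,
$$ |\tr(\A F(P))|\le Ch^{1-d}\sum_j\sup_{[j,j+1]}|F| . $$
By density in this norm, we may assume that $\hat F\in C_c^\infty(-\tau_1,\tau_1)$.

There is no periodic orbit. We can thus refine the partition so that $\phi_\tau$ moves the support of $\A$ off itself for $\tau_0\le|\tau|\le\tau_1$. For these $\tau$, both sides of (\ref{wave}) are $O(h^\infty)$, the left side by Egorov's theorem. Fourier inversion now yields
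$$ \tr(\A F(P))=(2\pi h)^{-d}\iint\tilde\sigma(x,\xi)F(\xi_1/h)\,dx\,d\xi+O(h^\infty), $$
and the formula follows. For the last claim, apply it to $\A^*\A$.\hfill$\Box$

\medskip
For a real $V\in C^\infty(X)$, put
$$ \mathcal Q_V(g)=\|Pg\|^2+\langle\Op(\chi V)g,g\rangle . $$
For an open set $G\subset X$, let $n_\gamma(G,V)$ be the largest dimension of a subspace of $C_c^\infty(\{\tau:\gamma(\tau)\in G\})$ on which $\int(|v'|^2+V(\gamma)|v|^2)\,d\tau<0$. The next lemma compares these two forms. It combines the Birman--Schwinger principle, the IMS localization formula and the moment method for Szeg\H o theorems (cf.\ \cite{Zel}).

\begin{lemma}\label{l2}
Let $G_0\Subset G_1\Subset X_\chi$ be open. Then $\int n_\gamma(G_0,V)\,d\nu<\infty$, and the following hold.
\begin{enumerate}
\item[(a)] If $\F_h$ is localized in $G_0$ and $\mathcal Q_V(g)\le-\eta\|g\|^2$ on $\F_h$ for a fixed $\eta>0$, then
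$$ \limsup\,(2\pi h)^{d-1}\dim\F_h\le\int n_\gamma(G_1,V)\,d\nu . $$
\item[(b)] There is a family $\F_h$ localized in $G_1$, with $\mathcal Q_V(g)\le Ch\|g\|^2$ on $\F_h$, such that
$$ \liminf\,(2\pi h)^{d-1}\dim\F_h\ge\int n_\gamma(G_0,V)\,d\nu . $$
\end{enumerate}
\end{lemma}

\noindent\textsc{Proof.} \textit{Step 1: a finite potential barrier.} Choose smooth functions $\chi_0,\chi_1,\chi_2$ with values in $[0,1]$ as follows: $\chi_0=1$ on $G_0$, $\chi_1\in C_c^\infty(G_1)$ equals $1$ near $\mathrm{supp}\,\chi_0$, and $\chi_1^2+\chi_2^2=1$. Put
$$ \omega=(H_p\chi_1)^2+(H_p\chi_2)^2,\qquad M=1+\sup_{G_1}|V|+\sup\omega,\qquad Z=\chi_0(M-V). $$
Then $M-Z=V$ on $G_0$, and everywhere
\begin{equation}\label{barrier}
M-Z\ge\chi_1^2V+\chi_2^2+\omega .
\end{equation}
Each component of $\gamma\cap\{\chi>0\}$ is a complete orbit of $\phi_\tau$. Finitely many of them meet $\mathrm{supp}\,Z$, each during a bounded set of times. Let $R_\gamma$ be the direct sum, over these orbits, of the operators
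$$ (D_\tau^2+M)^{-1/2}Z\,(D_\tau^2+M)^{-1/2}\quad\mbox{on }L^2(\R). $$
Write $N_+(R)$ for the number of eigenvalues of $R$ above $1$. Then $N_+(R_\gamma)$ is the number of negative eigenvalues of $D_\tau^2+M-Z$ on these orbits. We have $|(\chi_1v)'|^2+|(\chi_2v)'|^2=|v'|^2+\omega|v|^2$, so (\ref{barrier}) gives
$$ \int\big(|v'|^2+(M-Z)|v|^2\big)\ge\int\big(|(\chi_1v)'|^2+V|\chi_1v|^2\big). $$
The map $v\mapsto\chi_1v$ is therefore injective on a negative subspace. Hence
\begin{equation}\label{sandwich}
n_\gamma(G_0,V)\le N_+(R_\gamma)\le n_\gamma(G_1,V).
\end{equation}

\textit{Step 2: moments.} Let $R_h=(P^2+M)^{-1/2}\Op(Z)(P^2+M)^{-1/2}$. We claim that, for every integer $j\ge2$,
\begin{equation}\label{moments}
(2\pi h)^{d-1}\tr R_h^j\longrightarrow\int\tr R_\gamma^j\,d\nu ,
\end{equation}
with a finite limit. We have $(P^2+M)^{-1}=\int k(\tau)e^{i\tau P}d\tau$, where $k(\tau)=e^{-\sqrt M|\tau|}/(2\sqrt M)$. Insert this formula in the first $j-1$ resolvents of $\tr(\Op(Z)(P^2+M)^{-1})^j$. With $Z_\tau=e^{i\tau P}\Op(Z)e^{-i\tau P}$, we obtain the integral over $\R^{j-1}$ of
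$$ \tr\big(Z_0Z_{\tau_1}\cdots Z_{\tau_{j-1}}\,e^{i\tau_{j-1}P}(P^2+M)^{-1}\big) $$
against the weight $k(\tau_1)k(\tau_2-\tau_1)\cdots k(\tau_{j-1}-\tau_{j-2})$. Uniformly in the $\tau_i$, this trace is bounded by
$$ C\,\|\Op(Z)(P^2+M)^{-1/2}\|_{HS}^2=O(h^{1-d}). $$
For fixed $\tau_i$, Egorov's theorem shows that $Z_0\cdots Z_{\tau_{j-1}}$ is localized in $X_\chi$, with principal symbol $Z\prod_iZ\circ\phi_{\tau_i}$. By Lemma \ref{l1} and dominated convergence, the left side of (\ref{moments}) tends to
$$ \int_\Sigma\int_{\R^{j-1}}Z\prod_{i<j}(Z\circ\phi_{\tau_i})\ k(\tau_1)k(\tau_2-\tau_1)\cdots k(\tau_{j-1}-\tau_{j-2})\,k(\tau_{j-1})\,d\tau\,d\mu . $$
Since $\chi=1$ on $\mathrm{supp}\,Z$, this equals the right side, by (\ref{nu}).

The operators $R_h$ and $R_\gamma$ are uniformly bounded. So (\ref{moments}) implies weak convergence of the normalized eigenvalue counting measures, weighted by $\lambda^2$. Therefore, for each $\eta'>0$,
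\begin{equation}\label{count}
\begin{split}
\limsup\,(2\pi h)^{d-1}N_+\Big(\frac{R_h}{1+\eta'}\Big)&\le\int N_+(R_\gamma)\,d\nu\\
&\le\liminf\,(2\pi h)^{d-1}N_+(R_h)<\infty .
\end{split}
\end{equation}
With (\ref{sandwich}), this proves the integrability claim.

\textit{Step 3: proof of (a).} On $\F_h$, for small $h$,
$$ \langle\Op(Z)g,g\rangle\ge\langle(P^2+M)g,g\rangle+\tfrac\eta2\|g\|^2 . $$
As $\Op(Z)$ is bounded, the left side exceeds $(1+\eta')\langle(P^2+M)g,g\rangle$ for a fixed $\eta'>0$. Thus $\dim\F_h\le N_+(R_h/(1+\eta'))$. Now use (\ref{count}) and (\ref{sandwich}).

\textit{Step 4: proof of (b).} Take a space of dimension $N_+(R_h)$ on which $P^2+M-\Op(Z)$ is negative. For $f$ in this space, $\|Pf\|\le C\|f\|$. Also
$$ P\,\Op(\chi_j)=\Op(\chi_j)P-i\,\Op(H_p\chi_j)+O(h),\qquad j=1,2 . $$
Since $\chi_1H_p\chi_1+\chi_2H_p\chi_2=0$, it follows that
$$ \sum_{j=1,2}\|P\,\Op(\chi_j)f\|^2=\|Pf\|^2+\langle\Op(\omega)f,f\rangle+O(h)\|f\|^2 . $$
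Put $g=\Op(\chi_1)f$. The sharp G\aa rding inequality, applied to (\ref{barrier}), gives
$$ \mathcal Q_V(g)+\|f\|^2-\|g\|^2\le Ch\|f\|^2 . $$
Since $\mathcal Q_V(g)\ge-C\|g\|^2$, we get $\|f\|\le C\|g\|$. Since $\|g\|^2\le(1+Ch)\|f\|^2$, we then get $\mathcal Q_V(g)\le Ch\|g\|^2$. These functions $g$ form the required space, by (\ref{count}) and (\ref{sandwich}).\hfill$\Box$

\medskip
The last lemma controls the low frequencies. We write $\varphi\prec\tilde\varphi$ if $\tilde\varphi=1$ near $\mathrm{supp}\,\varphi$. From here on, $\V$ is complexified.

\begin{lemma}\label{l3}
Let $\varphi\prec\tilde\varphi$ belong to $C_c^\infty(\R^d\setminus\{0\})$, and let $0<h\le1$. Equip $\V$ with the squared norm
$$ \|\tilde\varphi(hD)f\|^2+h^{-2m}\|Kf\|^2+h^2\|f\|^2 . $$
Then $\varphi(hD):\V\to L^2(\R^d)$ has squared Hilbert--Schmidt norm at most $Ch^{1-d}$.
\end{lemma}

\noindent\textsc{Proof.} As $\Omega$ is bounded, only small $h$ matters. Let $\kappa\in C_c^\infty(\Omega')$ equal $1$ near $\bar\Omega$. Take $\chi=1$ near $\mathrm{supp}\,\kappa\times\mathrm{supp}\,\tilde\varphi$. The operators $P\varphi(hD)\kappa$ and $h^{-m}\varphi(hD)B\kappa$ have the same leading symbol $h^{-1}b\varphi\kappa$. Their difference is $\A'\tilde\varphi(hD)+O(h^\infty)$, with $\A'$ localized. Together with (H1), this shows that $(P+i)\varphi(hD)$ is uniformly bounded for the given norm. Finally, for a suitable $\A$ localized in $X_\chi$,
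$$ \varphi(hD)\kappa=\A(P+i)^{-1}\,(P+i)\varphi(hD)\kappa+O(h^\infty), $$
where the remainder is measured in the Hilbert--Schmidt norm on $L^2$. Apply Lemma \ref{l1}.\hfill$\Box$

\medskip
We will use the following elementary fact. An operator with Hilbert--Schmidt norm at most $L$ has norm at most $\eta$ on a subspace of codimension at most $L^2/\eta^2$.

Fix $\psi\in C_c^\infty(\{|\xi|<2\})$ with $0\le\psi\le1$ and $\psi=1$ on the unit ball. We sum Lemma \ref{l3} over dyadic frequency shells. The lowest piece has bounded Hilbert--Schmidt norm because $\Omega$ is bounded. Since $d\ge2$, we obtain
\begin{equation}\label{low}
\|\psi(hD)\|_{HS}^2\le Ch^{1-d}\quad\mbox{for the squared norm }\|f\|^2+h^{-2m}\|Kf\|^2\mbox{ on }\V .
\end{equation}

\noindent\textsc{End of the proof of Theorem \ref{t2}.} For $\theta>0$ and $0<E\le2$, let $N_h(\theta,E)$ be the largest dimension of a space $\F\subset\V$ on which
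\begin{equation}\label{neg}
\theta h^{-2m}\|Kf\|^2+\|\,|hD|^sf\|^2<E\|f\|^2 .
\end{equation}
It is the number of eigenvalues $w_l(h^{2s}/E)$ above $\theta h^{-2m}/E$. Hence
\begin{equation}\label{layer}
\int_0^\infty2\theta N_h(\theta,E)\,d\theta=E^2h^{4m}J_0(h^{2s}/E).
\end{equation}
Put
$$ V_E=q^2+H_bq+(|\xi|^{2s}-E)/\theta,\qquad X_\Omega=\Omega\times(\R^d\setminus\{0\}). $$
Integration by parts gives $\int|v'-qv|^2=\int(|v'|^2+(q^2+H_bq)|v|^2)$. Therefore
$$ N(\theta):=\int n_\gamma(X_\Omega,V_1)\,d\nu=\int\#\{l:\lambda_l(\gamma)>\theta\}\,d\nu . $$
Microlocally in $X_\chi$, we have $h^{-m}B=P+i\,\Op(q)+O(h)$ and $i[P,\Op(q)]=\Op(H_bq)+O(h)$. So, on a family of spaces localized in $X_\chi$,
\begin{equation}\label{ident}
\begin{split}
&\theta h^{-2m}\|Bg\|^2+\|\,|hD|^sg\|^2-E\|g\|^2\\
&\qquad=\theta\,\mathcal Q_{V_E}(g)+O(h)(\|g\|^2+\|Pg\|^2).
\end{split}
\end{equation}
In both uses below, $\|Pg\|\le C\|g\|$.

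\medskip\noindent\textit{Uniform bounds.} By (S$_m$), the inequality $Q_A(f)>0$ implies $\|f\|\le CA^{-m/(2s)}\|Kf\|$. Thus
\begin{equation}\label{w1}
w_1(A)\le CA^{-m/s}.
\end{equation}
Next, (\ref{neg}) implies $\|\psi(hD/L)f\|\ge\|f\|/2$ for a large constant $L$. It also implies $\|f\|^2+h^{-2m}\|Kf\|^2\le(1+2/\theta)\|f\|^2$. With (\ref{low}) and (\ref{w1}), this gives
\begin{equation}\label{dom}
N_h(\theta,E)\le Ch^{1-d}(1+1/\theta)\,\mathbf 1_{\{\theta\le C\}} .
\end{equation}

\noindent\textit{Upper Weyl bound.} We show that, for fixed $\theta$,
\begin{equation}\label{up}
\limsup\,(2\pi h)^{d-1}N_h(\theta,E)\le N(\theta)\qquad\mbox{if }E<1 .
\end{equation}
Let $\F$ satisfy (\ref{neg}). Fix a small $\delta>0$, put $\hbar=h/\delta$, and take $h$ so small that $\hbar\le\delta^m$. The constants $C$ below do not depend on $\delta$. On $\F$ we have $\hbar^{-m}\|Kf\|\le C\delta^m\|f\|$.

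Fix cut-offs $\varphi_0\prec\dots\prec\varphi_j$ in $C_c^\infty(\R^d\setminus\{0\})$, with $j\ge4m+1$ and $\varphi_0=1$ near $\mathrm{supp}\,\nabla\psi$. Apply (\ref{low}) and Lemma \ref{l3} with the parameter $\hbar$. On a subspace of $\F$ of codimension at most $C\delta^{-1/2}\hbar^{1-d}\le C\delta^{1/2}h^{1-d}$, we get
\begin{align*}
\|\psi(\hbar D)f\|&\le C\delta^{1/4}\|f\|,\\
\|\varphi_i(\hbar D)f\|&\le\delta^{1/4}\big(\|\varphi_{i+1}(\hbar D)f\|+C\delta^m\|f\|\big),\qquad i<j .
\end{align*}
Iterating, we find $\|\varphi_0(\hbar D)f\|\le C\delta^{m+1/4}\|f\|$.

On this subspace put $g=(\psi(\delta hD)-\psi(\hbar D))f$. Then
$$ \|g-f\|\le C(\delta^{1/4}+\delta^s)\|f\|,\qquad \|\,|hD|^sg\|\le\|\,|hD|^sf\| . $$
The symbolic calculus gives
$$ \|[B,\psi(\hbar D)]f\|\le C\hbar^m(\|\varphi_0(\hbar D)f\|+\hbar\|f\|), $$
and the same bound with $\delta h$ in place of $\hbar$. Hence
$$ h^{-m}\|Bg\|\le h^{-m}\|Kf\|+C\delta^{1/4}\|f\| . $$
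Fix $E'\in(E,1)$. By (\ref{neg}) and (\ref{ident}), if $\delta$ is small enough, there is $\eta>0$ such that $\mathcal Q_{V_{E'}}(g)\le-\eta\|g\|^2$ for small $h$.

Let $\Omega_k$ be the $1/k$-neighbourhood of $\Omega$, with $k$ large, and let
$$ G^k=\Omega_k\times\{\delta/3<|\xi|<4/\delta\}. $$
The map $f\mapsto g$ is injective, and its range is localized in a relatively compact open subset of $G^k$. Lemma \ref{l2}(a) yields
\begin{equation}\label{almost}
\limsup\,(2\pi h)^{d-1}N_h(\theta,E)\le\int n_\gamma(G^k,V_{E'})\,d\nu+C\delta^{1/2}.
\end{equation}

It remains to let $k\to\infty$. By (H2), $\Sigma\cap\{x\in\partial\Omega\}$ is a hypersurface of $\Sigma$. Project it onto the transversal of a flow box. Sard's theorem then shows that almost every $\gamma$ is transversal to it at each meeting point.

Take such a $\gamma$, and suppose that $n_\gamma(G^k,V_{E'})\ge l$ for all $k$. Choose $L^2$-orthonormal bases of the corresponding $l$-dimensional negative spaces. They are bounded in $H^1$, and by (H2) they are supported in a fixed compact interval. By Rellich's theorem, a subsequence converges to an orthonormal family. On its span, the form with potential $V_{E'}$ is nonpositive, so the form with potential $V_1$ is negative. The limit functions vanish where $x(\tau)\notin\bar\Omega$. By transversality and continuity, they belong to $H_0^1(\{x(\tau)\in\Omega\})$. Hence $n_\gamma(X_\Omega,V_1)\ge l$.

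The integrands in (\ref{almost}) are integrable and decrease with $k$. Letting $k\to\infty$ and then $\delta\to0$ proves (\ref{up}).

\medskip\noindent\textit{Lower Weyl bound.} Let $E>1$ and $G_0\Subset G_1\Subset X_\Omega$. Take the spaces given by Lemma \ref{l2}(b) for $V_1$. Multiply their elements by a function $\kappa\in C_c^\infty(\Omega)$ equal to $1$ near the projection of $\bar G_1$. This changes them by $O(h^\infty)$ in every Sobolev norm, and puts them in $\V$. By (H1),
$$ h^{-m}\|K\kappa g\|\le h^{-m}\|Bg\|+Ch\|g\| . $$
By (\ref{ident}), the functions $\kappa g$ satisfy (\ref{neg}) for small $h$. Letting $G_0$ increase to $X_\Omega$, we obtain
\begin{equation}\label{down}
\liminf\,(2\pi h)^{d-1}N_h(\theta,E)\ge N(\theta)\qquad\mbox{if }E>1 .
\end{equation}

\noindent\textit{Conclusion.} We have $\int2\theta N(\theta)d\theta=(2\pi)^{d-1}c$. This is finite by (\ref{dom}) and (\ref{down}). It is positive because $\lambda_1(\gamma)>0$ for every curve which meets $\{x\in\Omega,\ |\xi|<1\}$.

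Insert (\ref{up}) and (\ref{down}) in (\ref{layer}), using Fatou's lemma and the domination (\ref{dom}). Then let $E\to1$. We obtain $J_0(A)\sim cA^{-(4m+d-1)/(2s)}$. By (\ref{w1}),
$$ w_1(A)^2/J_0(A)=O(A^{(d-1)/(2s)})\to0 . $$
So (\ref{power}) holds, and Theorem \ref{t1} applies.\hfill$\Box$

\subsection{Proof of Proposition \ref{p1}}\label{s:pe}

Define $N_h(\theta,E)$ by (\ref{neg}), now with $m=t$. Formulas (\ref{layer}) and (\ref{w1}) remain valid. In place of (\ref{low}), use the trivial bound $\|\psi(hD)\|_{HS}^2\le Ch^{-d}$ on $L^2(\Omega)$. It gives $N_h(\theta,E)\le Ch^{-d}\mathbf 1_{\{\theta\le C\}}$. It also gives $\|\psi(hD/\delta)f\|\le\delta^{1/4}\|f\|$ in codimension $C\delta^{1/2}h^{-d}$.

For fixed $\delta$, the commutator of $h^{-t}B$ with the frequency cut-off is $O(h)$. So the reduction to localized spaces holds without iteration. On these spaces, the left side of (\ref{ident}) equals $\langle\Op(\chi V)g,g\rangle+O(h)\|g\|^2$, with $V=\theta b^2+|\xi|^{2s}-E$.

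The proof of Lemma \ref{l2} now applies with $P=0$ and $\omega=0$. The limit (\ref{moments}) is replaced by the standard formula $(2\pi h)^d\tr\Op(Z)^j\to\int Z^j$, and $\int n_\gamma(G,V)d\nu$ by the volume of $G\cap\{V<0\}$. Thus (\ref{up}) and (\ref{down}) hold with the factor $(2\pi h)^d$ and with
$$ N(\theta)=\mathrm{vol}\{(x,\xi):\ x\in\Omega,\ \theta b^2+|\xi|^{2s}<1\}. $$
Finally, $\int2\theta N(\theta)d\theta=\int_\Omega\int b^{-4}(1-|\xi|^{2s})_+^2\,d\xi\,dx$. Polar coordinates give the value of $c$.\hfill$\Box$

\subsection{Proof of Proposition \ref{p2}}\label{s:pc}

Condition (H1) holds with $B=(1-\psi(D))b(D)$, because $\sup_{|\xi|\le2}|\hat f|\le C\|f\|_{H^{-t-2}}$ when $f$ is supported in $\bar\Omega$. Here $q=0$. The bicharacteristics are the lines $(x+\tau\nabla b(\xi),\xi)$, so (H2) holds.

We next check stability. We use propagation of singularities \cite[Theorem 26.1.4]{Hor}: if $Bf\in L^2$, then microlocal $H^{-t-1}$ regularity of $f$ propagates along bicharacteristics. Every line leaves $\bar\Omega$. So a distribution supported in $\bar\Omega$ with $Bf\in L^2$ belongs to $H^{-t-1}$. By the closed graph theorem,
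$$ \|f\|_{H^{-t-1}}\le C(\|Bf\|+\|f\|_{H^{-t-2}}). $$
Since $\hat f$ is entire, $B$ is injective on such distributions, and compactness removes the last term. Interpolation between $H^{-t-1}$ and $H^s$ gives (S$_{t+1}$).

A chord of length $\ell$ is crossed in time $\ell/|\nabla b|$. For $|\xi|<1$, its eigenvalues in (\ref{SL}) are
$$ (1-|\xi|^{2s})\,\frac{\ell^2}{\pi^2l^2|\nabla b|^2},\qquad l\ge1 . $$
The measure $\mu$ is $|\nabla b|^{-1}dx\,dS$, where $dS$ is the surface measure on the cone $\{b=0\}$. By (\ref{nu}),
$$ \int\sum_l\lambda_l^2\,d\nu=\frac{\zeta(4)}{\pi^4}\int_{\{b=0\}}\int_\Omega(1-|\xi|^{2s})_+^2\,\frac{\ell(x,\xi)^3}{|\nabla b(\xi)|^4}\,dx\,dS(\xi). $$
The radial integral equals $I_{n,s}$.\hfill$\Box$

\subsection{Proof of Proposition \ref{p3}}\label{s:pd}

Let $\mathcal G$ be the inverse of $-\nabla\cdot a_0\nabla$ with Dirichlet conditions on $\mathcal O$. Put
$$ \mathcal Lf=\nabla\cdot(f\nabla U),\qquad K=\mathcal G\mathcal L . $$
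Choose $\Omega'\Subset\mathcal O$ so that $\bar\Omega'\setminus\Omega$ contains no critical point of $U$. We first apply Theorem \ref{t2} to $K$, with $t=1$.

\medskip\noindent\textit{The symbol.} Let $\kappa\in C_c^\infty(\mathcal O)$ take values in $[0,1]$ and equal $1$ near $\bar\Omega'$. Put $B=-i\kappa K\kappa$. The Green function is smooth off the diagonal, up to the boundary, so (H1) holds.

Let $p_1=\xi\cdot\nabla U$ and $e=(a_0|\xi|^2)^{-1}$. The Weyl symbol of $\mathcal L$ is $ip_1+\frac12\Delta U$. That of $\mathcal G$ is $e$, modulo terms of order $-4$. Thus, above $\Omega'$,
$$ b=ep_1,\qquad q=\tfrac12(H_{p_1}e-e\Delta U). $$
On $\Sigma$ we have $H_b=eH_{p_1}$ and $\delta(b)=e^{-1}\delta(p_1)$. Changing to the time of (\ref{flow}) therefore leaves $\nu$ unchanged. The substitution $v=\sqrt e\,y$ then turns (\ref{SL}) into (\ref{SLD}).

\medskip\noindent\textit{Escape.} A solution of (\ref{flow}) with a finite lifetime in $\Sigma$ leaves every compact set. If the forward lifetime is infinite, then $x(\tau)$ converges to a critical point of $U$, with an invertible Hessian $\Lambda$. For large $\tau$,
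$$ \frac d{d\tau}\langle\Lambda\xi,\xi\rangle\le-c_0|\xi|^2\quad\mbox{with }c_0>0 . $$
Suppose that $\xi(\tau)$ returns to a compact annulus at arbitrarily large times. Then the inequality gives $\int^\infty|\xi|^2d\tau<\infty$. But $|\dot\xi|\le C|\xi|$, so each return contributes a fixed amount to this integral. This is a contradiction. Negative times are treated in the same way. The other parts of (H2) hold because $d\ge2$ and $\nabla U\ne0$ on $\partial\Omega$.

\medskip\noindent\textit{Stability.} For $f\in C_c^\infty(\mathcal O)$, an integration by parts and (\ref{darcy}) give the classical identity
$$ \int(f/a_0)\,\mathcal Lf=\frac12\int S\,(f/a_0)^2 . $$
Hence $\|f\|\le C\|\mathcal Lf\|$.

Let $\Pi_h$ be the convolution, at scale $h$, with a $C_c^\infty$ kernel of mass one whose moments of orders $1,\dots,s$ vanish. The operators $h^{-s}(1-\Pi_h)$ have symbols bounded in $S^s$. So do their commutators with the first order operator $\kappa\mathcal L$. For $f\in\V$ we also have $\|\mathcal Lf\|_{H^{-2}}\le C\|Kf\|$, since $\mathcal Lf=-\nabla\cdot(a_0\nabla Kf)$ is supported in $\bar\Omega$. For all small $h$, it follows that
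\begin{align*}
\|f\|&\le C\|\mathcal L\Pi_hf\|+Ch^s\|f\|_\V\le C\|\Pi_h\mathcal Lf\|+Ch^s\|f\|_\V\\
&\le C(h^{-2}\|Kf\|+h^s\|f\|_\V).
\end{align*}
Optimizing in $h$ gives (S$_2$). So Theorem \ref{t2} applies to the linear model with operator $K$.

\medskip\noindent\textit{The nonlinear remainder.} Put $w=U_{a_0+f}-U$. Subtracting the two equations gives
$$ w=Kf+\mathcal G\nabla\cdot(f\nabla w). $$
Since $\mathcal G$ maps $L^2$ into $H^2$, duality yields
\begin{equation}\label{rem}
\|w-Kf\|\le C\|f\|_{C^1}\|w\| .
\end{equation}
In particular $\|Kf\|\le C\|w\|$ on the alternative. By the Gagliardo--Nirenberg inequality and (S$_2$), we have on $\Theta$
$$ \|f\|_{C^1}\le C\|f\|^{(s-1-d/2)/s}\le C\|Kf\|^\vartheta,\qquad \vartheta=\frac{s-1-d/2}{s+2}. $$
Thus $\|w-Kf\|\le C\|w\|^{1+\vartheta}$. Put $\varsigma_0=4(s+1)/(4(s+1)+d)$. As $s\ge d+1$, we have $\varsigma_0(1+\vartheta)>1$. Fix $\varsigma<\varsigma_0$ with $\varsigma(1+\vartheta)>1$. If $\|w\|\le\epsilon^\varsigma$, then $\|w-Kf\|=o(\epsilon)$. For such $f$, the laws of $Y-U$ and of $Kf+\epsilon\mathbb W$ are therefore within $o(1)$ in total variation, uniformly.

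As before, it is enough to treat the case $u_\epsilon\to u\in(0,\infty)$.

For the upper bound, elliptic regularity shows that $w$ stays in a fixed ball of $H^{s+1}(\mathcal O)$ (see \cite{NGW}). This ball lies within $CN^{-(s+1)/d}$ of an $N$-dimensional subspace of $L^2(\mathcal O)$. The chi-square test on this subspace is consistent when $\|w\|^2\gg\epsilon^2\sqrt N+N^{-2(s+1)/d}$. For the best $N$, this means $\|w\|\gg\epsilon^{\varsigma_0}$. So there is a test of level $o(1)$ whose power tends to one uniformly on $\{\|w\|>\epsilon^\varsigma\}$. Reject when this test rejects or when $\Psi_A$, applied to $Y-U$ at level $\alpha-o(1)$, rejects. The combined test has level $\alpha$ and attains (\ref{sharp}).

For the lower bound, use the prior of Section \ref{s:p1}. With probability tending to one, $f\in\Theta$ and $\|f\|=O(r_\epsilon)$. Then $\|f\|_{C^1}\to0$, so $a_0+f\ge a_{\min}$, and (\ref{rem}) gives $\|w\|\le2\|Kf\|$. The number $N$ of positive eigenvalues is the positive index of $Q_A$. It is at most $CA^{-d/(2s)}\le C\epsilon^{-4d/(4s+d+7)}$. Since $\sum z_l^4$ is bounded,
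$$ \|Kf\|^2=\epsilon^2\sum_lz_l^2\le C\epsilon^2\sqrt N\le C\epsilon^{2\varsigma_0}. $$
Hence $\|w\|\le\epsilon^\varsigma$ for small $\epsilon$, and the lower bound of the linear model carries over.\hfill$\Box$

\end{document}
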